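# Finite termination of a three-term conjugate descent method on linearly unbounded Lipschitz convex functions, with a sharp iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the three-term conjugate descent method NTTCD of Arman et al. is studied on convex functions whose level sets need not be bounded. Suppose that the function is $G$-Lipschitz and decreases at a rate $\gamma>0$ along some half-line. With any Wolfe line search with curvature parameter $c_2$, the method takes fewer than $\frac{1+c_2}{1-c_2}\,G^2/\gamma^2$ steps and stops with a direction along which the function tends to $-\infty$. In high dimension and as $G/\gamma\to\infty$, this bound is optimal, including its constant, among deterministic methods that obtain their steps from a black-box Wolfe line search. On an arbitrary finite convex function, every infinite run is a minimizing sequence. Examples show that finite termination can fail for every other constant weight of the third term when the Armijo parameter is below $1/2$, and for the Hestenes–Stiefel and Polak–Ribière–Polyak methods with exact line search.

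**Keywords.** Conjugate gradient method, unbounded convex problem, finite termination, Wolfe line search, worst-case complexity

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is convex and may have no minimizer. We write $g_k$ for its gradient, or a subgradient, at $x_k$. Conjugate gradient (CG) methods have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{1.2}$$

With $y_{k-1}=g_k-g_{k-1}$, the Fletcher–Reeves, Conjugate Descent, Dai–Yuan, Hestenes–Stiefel and Polak–Ribière–Polyak parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},$$

$$\beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2};$$

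see the survey [8]. For $0<c_1<c_2<1$, the step-length is required to satisfy the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+c_1\alpha_kg_k^Td_k, \tag{1.3}$$

$$g_{k+1}^Td_k\ge c_2g_k^Td_k. \tag{1.4}$$

The strong Wolfe conditions replace (1.4) by $|g_{k+1}^Td_k|\le -c_2g_k^Td_k$.

Arman et al. [2] added a third term to the CD direction:

$$d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k,\qquad \theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}}. \tag{1.5}$$

Their method NTTCD takes $t_k=1$, and their method MNTTCD uses a variable weight $t_k$. For both they proved $\liminf\|g_k\|=0$ under the strong Wolfe conditions. As is customary, they assumed a Lipschitz gradient and a bounded level set $L(x_0)=\{x:f(x)\le f(x_0)\}$. The worst-case rates for FR and PRP in [6] assume strong convexity.

For many convex problems, however, boundedness is the question to be decided. A direction along which $\log\sum_i\exp(a_i^Tx)$ tends to $-\infty$ is a solution of the system $a_i^Td<0$. A direction along which the quadratic penalty function of a linear program tends to $-\infty$ proves that the dual program is infeasible. A line search method gives such an answer when one of its search directions has this property.

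Several results are known in this setting. For smooth convex functions, steepest descent generates a minimizing sequence [11], and Hirai and Sakabe [9] describe its limiting behavior in the unbounded case. Linear CG on inconsistent systems is treated in [13]. Following Lewis and Overton [12], finite termination under (1.3)–(1.4) has been studied for the model function

$$f(x)=a|x^{(1)}|+\sum_{i=2}^nx^{(i)},\qquad a>0. \tag{1.6}$$

Xie and Wächter [22] proved that BFGS finds an unbounded direction of this function in finitely many steps. Asl and Overton showed that, for large $a$, the gradient method [3] and scaled memoryless BFGS [4] converge to a nonoptimal point instead.

In this paper, we determine the worst-case number of Wolfe steps needed to find an unbounded direction, up to an additive term depending only on $c_2$. We show that NTTCD attains it. Put

$$K=\frac{1+c_2}{1-c_2}.$$

1. If $f$ is convex and $G$-Lipschitz, and decreases at rate $\gamma>0$ along some half-line, then NTTCD stops with an unbounded direction after fewer than $KG^2/\gamma^2$ steps (Theorem 3.1). This covers every piecewise linear convex function that is unbounded below.
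2. In sufficiently high dimension, every deterministic method that uses a black-box Wolfe line search can be forced to take more than $K(G^2/\gamma^2-2)$ steps, whatever its memory (Theorem 4.1).
3. For every finite convex function, an infinite run of NTTCD satisfies $f(x_k)\to\inf f$. If $f$ decreases linearly along some half-line, then $x_k/\|x_k\|$ converges to a direction of linear decrease (Theorem 3.2). Neither smoothness nor boundedness is assumed.
4. For $c_1<1/2$, finite termination can fail for MNTTCD and for every constant weight $t_k\ne1$, including CD. It can also fail for HS and PRP with exact line search (Theorems 4.2 and 4.3).

Section 2 rewrites the method and states the algorithm. Section 3 proves the termination and convergence results, including two results for penalty functions and classification losses. Section 4 compares NTTCD with other methods, and Section 5 concludes.

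## 2 Motivation and the algorithm

For a direction with $g_k^Td_k<0$, define

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad \tau_k=-\alpha_kg_k^Td_k.$$

Then

$$x_{k+1}=x_k+\tau_ku_k,\qquad g_k^Tu_k=-1,\qquad g_{k+1}^Tu_k=-\theta_{k+1}, \tag{2.1}$$

and the Wolfe conditions become

$$f(x_{k+1})\le f(x_k)-c_1\tau_k,\qquad \theta_{k+1}\le c_2. \tag{2.2}$$

The strong version requires $|\theta_{k+1}|\le c_2$.

Since $\beta_k^{CD}d_{k-1}=\|g_k\|^2u_{k-1}$, formula (1.5) gives $-g_k^Td_k=(1+(1-t_k)\theta_k)\|g_k\|^2$. As long as this number is positive,

$$u_k=\frac{u_{k-1}-(1-t_k\theta_k)\,g_k/\|g_k\|^2}{1+(1-t_k)\theta_k}. \tag{2.3}$$

For NTTCD the denominator is one. With $u_{-1}=0$ and $\theta_0=0$, we obtain

$$u_k=u_{k-1}-s_kg_k,\qquad s_k=\frac{1-\theta_k}{\|g_k\|^2},\qquad k\ge0. \tag{2.4}$$

Thus $u_k$ is the orthogonal projection of $u_{k-1}$ onto the half-space $\{u:g_k^Tu\le-1\}$. A vector that lies in this half-space for every subgradient of $f$ is a direction of linear decrease. So NTTCD also runs the relaxation method of Agmon, Motzkin and Schoenberg [1, 14] on this system of inequalities, and each line search supplies a violated inequality.

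Several ingredients are known. NTTCD coincides with the modified FR method of Zhang, Zhou and Li [23]. It also has the same iterates as DY. Indeed, if the previous DY direction is a positive multiple of $u_{k-1}$, then the next one is $u_k/s_k$. All our results for NTTCD therefore hold for DY. Convex combinations of gradients underlie Wolfe's conjugate subgradient method [21], and Krutikov and his coauthors build subgradient methods on the projection (2.4), see [20]. The order $G^2/\gamma^2$ is that of Novikoff's perceptron bound [16], whose argument we adapt to obtain the exact dependence on the line search.

We state the algorithm so that it makes sense for every finite convex function.

**Algorithm 1: NTTCD with an exit for unbounded problems**

*Step 0:* Fix $0<c_1<c_2<1$, a point $x_0$ and $g_0\in\partial f(x_0)$. Put $d_0=-g_0$ and $k=0$.

*Step 1:* If $g_k=0$, stop and return the minimizer $x_k$.

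*Step 2:* Either find $\alpha_k\ge0$ and $g_{k+1}\in\partial f(x_k+\alpha_kd_k)$ satisfying (1.3)–(1.4), or find that (1.3) holds for all $\alpha_k\ge0$. In the latter case, stop and return $d_k$.

*Step 3:* Put $x_{k+1}=x_k+\alpha_kd_k$ and compute $d_{k+1}$ from (1.5) with $t_{k+1}=1$.

*Step 4:* Increase $k$ by one and return to Step 1.

When both outcomes of Step 2 are possible, the line search may choose either. If $f$ is differentiable at $x_k$, then (1.4) excludes $\alpha_k=0$, and Step 2 is the usual Wolfe search. We count completed steps, not function evaluations. As in [3, 4, 22], a line search that expands forever counts as termination. For $f(x)=\max_i(a_i^Tx+b_i)$, this outcome can be recognized by evaluating $\max_ia_i^Td_k$.

## 3 Convergence analysis

Let $P$ be the closure of the set of all subgradients of $f$, and let

$$\gamma(f)=\min_{g\in P}\|g\|.$$

The first assumption below holds throughout this section. The second is imposed only where it is named.

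**Assumption 3.1** The function $f:\mathbb R^n\to\mathbb R$ is convex.

**Assumption 3.2** There are constants $G,\gamma>0$ such that $\gamma(f)\ge\gamma$, and $\|g\|\le G$ whenever $x\in L(x_0)$ and $g\in\partial f(x)$.

We use three facts from [19, Sections 23–24].

- The set $P$ is convex, since it is the closure of the domain of the conjugate function.
- Subgradients are bounded on bounded sets.
- The right derivative of $\alpha\mapsto f(x+\alpha d)$ is nondecreasing and right-continuous, and equals $\max\{g^Td:g\in\partial f(x+\alpha d)\}$.

**Lemma 3.1.** *Let $w\in\mathbb R^n$ and $\sigma>0$. The inequality*

$$f(x+\alpha w)\le f(x)-\sigma\alpha,\qquad \forall\alpha\ge0, \tag{3.1}$$

*holds for one $x$ if and only if it holds for every $x$, and if and only if $g^Tw\le-\sigma$ for all $g\in P$. A unit vector with this property exists if and only if $\sigma\le\gamma(f)$.*

*Proof.* Let (3.1) hold at $x$, and let $g\in\partial f(z)$. Then $f(z)+g^T(x+\alpha w-z)\le f(x)-\sigma\alpha$. Dividing by $\alpha\to\infty$ gives $g^Tw\le-\sigma$. Conversely, if this holds on $P$, the subgradient inequality at $x+\alpha w$ gives (3.1) for every $x$.

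For a unit vector $w$, the property implies $\|g\|\ge\sigma$ on $P$. If $\gamma(f)>0$ and $p$ is the point of $P$ nearest to the origin, then $g^Tp\ge\|p\|^2$ on $P$. Hence $w=-p/\|p\|$ has the property with $\sigma=\gamma(f)$. □

**Lemma 3.2.** *Step 2 of Algorithm 1 can always be carried out.*

*Proof.* We have $g_k^Td_k=-\|g_k\|^2<0$. Put $\varphi(\alpha)=f(x_k+\alpha d_k)$. If $\varphi'_+<c_2g_k^Td_k$ on $[0,\infty)$, then (1.3) holds for all step-lengths, because $c_1<c_2$.

Otherwise there is a least $\alpha_k\ge0$ with $\varphi_+'(\alpha_k)\ge c_2g_k^Td_k$. Integration over $[0,\alpha_k)$ gives (1.3). A subgradient attaining $\varphi'_+(\alpha_k)$ gives (1.4). □

**Lemma 3.3.** *Suppose that Algorithm 1 has generated nonzero $g_0,\dots,g_k$. Put $S_k=\sum_{j=0}^ks_j$ and $p_k=-u_k/S_k$. Then $s_j\ge(1-c_2)/\|g_j\|^2$, the vector $p_k$ is a convex combination of $g_0,\dots,g_k$, and*

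$$\gamma(f)^2S_k^2\le\|u_k\|^2=\sum_{j=0}^k(1+\theta_j)s_j\le(1+c_2)S_k-c_2s_0. \tag{3.2}$$

*In particular,*

$$\gamma(f)\|u_k\|\le1+c_2. \tag{3.3}$$

*Proof.* The bound on $s_j$ follows from $\theta_j\le c_2$. By (2.4), $u_k=-\sum_{j\le k}s_jg_j$. Hence $p_k$ is a convex combination of the $g_j$ and lies in $P$, which gives the first inequality in (3.2).

From (2.1) and (2.4),

$$\|u_j\|^2-\|u_{j-1}\|^2=2s_j\theta_j+s_j^2\|g_j\|^2=(1+\theta_j)s_j.$$

This is a form of the identity used by Dai and Yuan [5]. Summing it and using $\theta_0=0$ and $\theta_j\le c_2$ completes (3.2). Finally,

$$\gamma(f)\|u_k\|^2\le(1+c_2)\gamma(f)S_k\le(1+c_2)\|u_k\|,$$

which gives (3.3). □

**Theorem 3.1.** *Under Assumptions 3.1 and 3.2, every run of Algorithm 1 stops in Step 2. The number $N$ of completed steps satisfies*

$$N\le K\Big(\frac{G^2}{\gamma^2}-1\Big)+\frac{c_2^2}{1-c_2^2}<K\frac{G^2}{\gamma^2}. \tag{3.4}$$

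*The vector $w=d_N/\|d_N\|$ satisfies*

$$f(x+\alpha w)\le f(x)-\frac{c_1\gamma(f)}{1+c_2}\,\alpha,\qquad \forall x\in\mathbb R^n,\ \alpha\ge0. \tag{3.5}$$

*Proof.* No subgradient vanishes, so the algorithm cannot stop in Step 1. Suppose that $N$ steps have been completed, and put $b=c_2s_0/(1+c_2)$. By (3.2), $\gamma^2S_N^2\le(1+c_2)(S_N-b)$. Therefore

$$\frac1{\gamma^2}\ge\frac{S_N^2}{(1+c_2)(S_N-b)}\ge\frac{S_N+b}{1+c_2}.$$

All iterates lie in $L(x_0)$. Hence $s_0\ge1/G^2$ and $S_N\ge(1+(1-c_2)N)/G^2$, so

$$\frac{G^2}{\gamma^2}\ge\frac NK+\frac1{1+c_2}+\frac{c_2}{(1+c_2)^2}=\frac NK+1-\frac{c_2^2}{(1+c_2)^2}.$$

This is (3.4), so the run is finite.

At termination, $f(x_N+\tau u_N)\le f(x_N)-c_1\tau$ for all $\tau\ge0$. Now (3.3) and Lemma 3.1 give (3.5). □

**Corollary 3.1.** *If $f(x)=\max_{1\le i\le m}(a_i^Tx+b_i)$ is unbounded below, then every run of Algorithm 1 stops with a direction along which $f$ tends to $-\infty$. For the function (1.6), it takes at most $Ka^2/(n-1)+c_2^2/(1-c_2^2)$ steps.*

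*Proof.* All subgradients lie in the compact convex hull of the $a_i$. If this hull contained the origin, a convex combination of the affine pieces would be a constant lower bound for $f$. Hence Assumption 3.2 holds. For (1.6), take $G^2=a^2+n-1$ and $\gamma^2=n-1$. □

**Remark 3.1.** The proof of (3.4) uses the line search only through $\theta_k\le c_2$ and $x_k\in L(x_0)$. It therefore applies with $c_2=0$ to exact line searches on a differentiable function, where NTTCD is the FR method. Under Assumption 3.2, FR can complete at most $\lfloor G^2/\gamma^2\rfloor-1$ exact line searches.

We now drop Assumption 3.2.

**Theorem 3.2.** *Let Assumption 3.1 hold, and suppose that a run of Algorithm 1 does not stop. Then*

$$\lim_{k\to\infty}f(x_k)=\inf f\in[-\infty,\infty).$$

*Moreover:*

*(i) If $\gamma(f)=0$, then $S_k\to\infty$ and $p_k\to0$.*

*(ii) If $\gamma(f)>0$, then $S_k$ is bounded, $\|x_k\|\to\infty$, and $x_k/\|x_k\|$ converges to a vector $w$ satisfying (3.5).*

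*Proof.* The sequence $S_k$ is increasing, so there are two cases.

**Case (1): $S_k\to\infty$.** By (3.2), $\|p_k\|^2\le(1+c_2)/S_k\to0$. Hence $\gamma(f)=0$.

Suppose that $f(x_k)$ does not tend to $\inf f$. Since it is nonincreasing, there are $z$ and $\varepsilon>0$ with $f(x_k)\ge f(z)+\varepsilon$ for all $k$. Then (2.2) gives $\sum\tau_k<\infty$, and convexity gives $g_k^T(x_k-z)\ge\varepsilon$.

Put $W_k=(x_{k+1}-z)^Tu_k$, so that $W_{-1}=0$. From (2.1), (2.4) and (3.2),

$$W_k-W_{k-1}=\tau_k\|u_k\|^2-s_kg_k^T(x_k-z)\le2\tau_kS_k-\varepsilon s_k.$$

Consequently,

$$\frac{W_k}{S_k}\le2\sum_{j=0}^k\tau_j\frac{S_j}{S_k}-\varepsilon.$$

The sum tends to zero by dominated convergence. Thus $W_k\le-\varepsilon S_k/2$ for all large $k$. For these $k$,

$$\|x_{k+1}-z\|^2=\|x_k-z\|^2+2\tau_kW_k-\tau_k^2\|u_k\|^2\le\|x_k-z\|^2.$$

The iterates are therefore bounded. But then

$$\frac\varepsilon2\le-\frac{W_k}{S_k}=(x_{k+1}-z)^Tp_k\to0,$$

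which is a contradiction.

**Case (2): $S_k$ is bounded.** Then $u_k$ is bounded and $s_k\to0$. Lemma 3.3 gives $\|g_k\|\to\infty$, and hence $\|x_k\|\to\infty$. By (2.1) and (2.2),

$$T_k:=\sum_{j<k}\tau_j\to\infty,\qquad f(x_k)\le f(x_0)-c_1T_k\to-\infty.$$

For large $k$, consider the bounded sequence

$$m_k=\frac{x_k-x_0}{T_k}=\frac1{T_k}\sum_{j<k}\tau_ju_j.$$

If $g\in\partial f(z)$, then $f(z)+g^T(x_k-z)\le f(x_0)-c_1T_k$. Dividing by $T_k$ shows that every cluster point $m$ of $m_k$ satisfies

$$g^Tm\le-c_1,\qquad\forall g\in P. \tag{3.6}$$

In particular, $m\ne0$ and $\gamma(f)>0$.

We prove that the cluster point is unique by an argument of Opial type [17]. By (2.4) and (3.6), the bounded sequence $u_k^Tm$ is increasing, so it converges. Its weighted averages $m_k^Tm$ converge as well. If $m'$ is a second cluster point, it follows that $m'^Tm=\|m\|^2$. By symmetry $m^Tm'=\|m'\|^2$, and so $m=m'$.

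Thus $x_k/\|x_k\|\to w=m/\|m\|$. By (3.3), $\|m\|\le(1+c_2)/\gamma(f)$. Now (3.6) and Lemma 3.1 give (3.5).

The first case forces $\gamma(f)=0$ and the second forces $\gamma(f)>0$. This proves (i) and (ii). □

Case (ii) does occur. On $f(y,z)=y^2/2-z$, the algorithm can stop only if the first component of $u_k$ vanishes. If that component is nonzero, the next one is a nonzero rational function of $\tau_k$. Its zeros can be avoided within the interval of Wolfe steps.

For quadratic penalty functions such as this one, the search directions themselves converge to a certificate.

**Theorem 3.3.** *Let $f(x)=h(x)+\frac12\|(Ax-b)_+\|^2$, where $h$ is convex and Lipschitz and $(\cdot)_+$ is the componentwise positive part. If $\gamma(f)>0$ and a run of Algorithm 1 does not stop, then $d_k/\|d_k\|$ converges to the vector $w$ of Theorem 3.2.*

*Proof.* We are in Case (2) above, and it suffices to prove that $u_k$ converges. Let $D=\{v:Av\le0\}$, and let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\operatorname{span}D$.

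Let $M$ be a Lipschitz constant of $h$. For $v\in D$, every subgradient of $f$ satisfies $g^Tv\le M\|v\|$. Hence $u_k^Tv+M\|v\|S_k$ is nondecreasing and bounded. It follows that $u_k-\Pi u_k$ converges.

By (3.2), $\|u_k\|^2=2S_k-\sum_{j\le k}(1-\theta_j)s_j$. This is a difference of two bounded increasing sequences, so it converges. Therefore $\|\Pi u_k\|$ has a limit $r$, and we must show that $r=0$.

Since $f(x_k)\le f(x_0)$ and $\|x_k\|=O(1+T_k)$, we have $\|(Ax_k-b)_+\|^2=O(1+T_k)$. Hoffman's bound [10] states that $\operatorname{dist}(x,D)\le C\|(Ax)_+\|$ for all $x$, with $C$ depending only on $A$. Thus both $\|\Pi x_k\|$ and $\|g_k\|$ are $O(\sqrt{1+T_k})$.

From (2.1) and (2.4),

$$x_{k+1}^T\Pi u_k=\sum_{j=0}^k\tau_j\|\Pi u_j\|^2-\sum_{j=0}^ks_j\,g_j^T\Pi x_j.$$

Divide by $T_{k+1}$. The left side tends to zero, and the first term on the right tends to $r^2$. The last term is $O\big(\sum_{j\le k}s_j(1+T_j)/T_{k+1}\big)$, which tends to zero because $\sum s_j<\infty$. Hence $r=0$. □

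When $h(x)=c^Tx$, the limit satisfies $Aw\le0$ and $c^Tw<0$, so it is a Farkas certificate.

Lemma 3.3 also gives a rate for some problems whose infimum is finite but unattained.

**Theorem 3.4.** *Let $f$ be convex and positive. Suppose that there are a unit vector $v$ and constants $B>0$ and $0<\rho\le1$ such that*

$$\|g\|\le Bf(x),\qquad g^Tv\le-\rho Bf(x)$$

*for all $x\in L(x_0)$ and $g\in\partial f(x)$. Then Algorithm 1 satisfies*

$$f(x_k)\le\frac{1+c_2}{\rho^2}\Big(1-\frac{\rho^2}K\Big)^kf(x_0).$$

*Proof.* Put $\psi_k=Bf(x_k)$ and $A_k=\sum_{j\le k}s_j\psi_j$. Then $\rho A_k\le u_k^Tv\le\|u_k\|$. Since $\psi_k$ is nonincreasing, $S_k\le A_k/\psi_k$. Hence (3.2) gives

$$\rho^2A_k\psi_k\le1+c_2. \tag{3.7}$$

It follows that $A_k-A_{k-1}=s_k\psi_k\ge(1-c_2)/\psi_k\ge\rho^2A_k/K$. Since $A_0\ge1/\psi_0$, we get $A_k\ge(1-\rho^2/K)^{-k}/\psi_0$. Substituting this in (3.7) proves the claim. □

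For example, take separable data with $\|a_i\|\le1$ and $a_i^Tv\ge\rho_0>0$. The exponential loss $\sum_ie^{-a_i^Tx}$ satisfies the hypotheses with $B=1$ and $\rho=\rho_0$. The logistic loss $\sum_i\log(1+e^{-a_i^Tx})$ satisfies them with $B=1$ and $\rho=\rho_0/(1+f(x_0))$.

## 4 Comparison with other methods

In this section, NTTCD is compared with other methods by means of worst-case examples. We call a function *regular* if it is convex and $C^\infty$ and its gradient is bounded and Lipschitz continuous. All examples are obtained from the next lemma.

**Lemma 4.1.** *Let $F$ be a maximum of finitely many affine functions. Suppose that there is $\varepsilon>0$ such that, at each point of a finite or infinite sequence $\{x_k\}$, one piece exceeds all the others by at least $\varepsilon$. Then there is a regular $f\ge F$ that equals $F$ near every $x_k$. Its gradients lie in the convex hull of the gradients of the pieces.*

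*Proof.* The function $F$ is affine on balls of a common radius $2r$ around the points $x_k$. Convolve $F$ with a smooth even probability density supported in the ball of radius $r$. The result is regular, has its gradients in the stated hull, and equals $F$ within distance $r$ of each $x_k$. Jensen's inequality gives $f\ge F$. □

By a *deterministic line search method* we mean any rule that chooses a direction $d_k$ with $g_k^Td_k<0$ from the points, function values and gradients of all iterates so far. The step-length is supplied by a black box that guarantees only the Wolfe conditions. The rule may know $G$, $\gamma$, $c_1$ and $c_2$. This model includes CG, BFGS and limited-memory BFGS, whenever they produce descent directions.

**Theorem 4.1.** *Let $0<c_1<1$, $0\le c_2<1$ and $0<\gamma\le G/\sqrt2$. Put*

$$N=\Big\lfloor K\Big(\frac{G^2}{\gamma^2}-2\Big)\Big\rfloor+1,$$

*and let $n\ge2N+1$. For every deterministic line search method and every $x_0\in\mathbb R^n$, there are a regular function $f$ and a run of $N$ strong Wolfe steps such that:*

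*(i) $\gamma\le\|\nabla f(x)\|\le G$ for all $x$;*

*(ii) $f$ is bounded below on $x_0+\operatorname{span}\{d_0,\dots,d_{N-1}\}$.*

*Proof.* We use a resisting oracle in the sense of [15]. Fix $\kappa$ with $\max\{c_1,c_2\}<\kappa<1$. Put $\vartheta_j=c_2$ for $1\le j<N$, and $\vartheta_N=0$. Choose a unit vector $e_0$ and start with $f_0=0$ and $g_0=Ge_0$.

We construct data $(x_j,f_j,g_j)$ and affine functions $\ell_j(x)=f_j+g_j^T(x-x_j)$ such that

$$f_0>f_1>\dots>f_k,\qquad \ell_j(x_i)<f_i\quad(i\ne j,\ \ i,j\le k). \tag{4.1}$$

Given the data up to index $k<N$, the method chooses $d_k$. Put $\delta=-g_k^Td_k>0$. Since $n\ge2N+1$, there is a unit vector $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and $d_0,\dots,d_k$. With $\vartheta=\vartheta_{k+1}$ and a small $\alpha>0$, define

$$x_{k+1}=x_k+\alpha d_k,\qquad f_{k+1}=f_k-\kappa\alpha\delta,\qquad g_{k+1}=\vartheta g_k+G\sqrt{1-\vartheta^2}\,e_{k+1}.$$

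Then $\|g_{k+1}\|=G$ and $g_{k+1}^Td_k=\vartheta g_k^Td_k$, so the strong Wolfe conditions hold. Also,

$$\ell_k(x_{k+1})=f_k-\alpha\delta<f_{k+1},\qquad \ell_{k+1}(x_k)=f_k-(\kappa-\vartheta)\alpha\delta<f_k.$$

For $j<k$, the vector $e_{k+1}$ is orthogonal to $x_j-x_k$. Hence, as $\alpha\to0$,

$$\ell_j(x_{k+1})-f_{k+1}\to\ell_j(x_k)-f_k<0,$$

$$\ell_{k+1}(x_j)\to(1-\vartheta)f_k+\vartheta\ell_k(x_j)<f_j.$$

So (4.1) persists if $\alpha_k=\alpha$ is small enough.

Apply Lemma 4.1 to $F=\max_{j\le N}\ell_j$. The resulting function $f$ reproduces all the data and satisfies $\|\nabla f\|\le G$. Since $g_N=Ge_N$ is orthogonal to $d_0,\dots,d_{N-1}$, the inequality $f\ge\ell_N$ gives (ii).

Finally, put

$$q=e_0+\sum_{j=1}^N\sqrt{\frac{1-\vartheta_j}{1+\vartheta_j}}\;e_j.$$

We have $g_0^Tq=G$ and $g_j^Tq=\vartheta_jg_{j-1}^Tq+(1-\vartheta_j)G$. By induction, $g_j^Tq=G$ for all $j$, and hence $\nabla f(x)^Tq=G$ for all $x$. Since

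$$\|q\|^2=2+\frac{N-1}K\le\frac{G^2}{\gamma^2},$$

we obtain $\|\nabla f(x)\|\ge\gamma$. □

The bounds in Theorems 3.1 and 4.1 differ by less than $5K/4$, so their ratio tends to one as $G/\gamma\to\infty$. For $c_2=0$, the steps in Theorem 4.1 are exact and $N=\lfloor G^2/\gamma^2\rfloor-1$. By Remark 3.1, FR then has exactly the smallest possible worst-case number of completed line searches.

For several standard methods there is no finite bound at all. The following lemma attaches the first, steepest descent step to a prescribed infinite run.

**Lemma 4.2.** *Let $F$ and $x_1,x_2,\dots$ satisfy the hypothesis of Lemma 4.1. Suppose that $g_0\ne0$, that $g_0^T\nabla F(x_1)=0$, and that*

$$g_0^T(x_k-x_1)\le F(x_k)-F(x_1),\qquad\forall k\ge1. \tag{4.2}$$

*Then there are $\alpha_0>0$ and a regular $f\ge F$, equal to $F$ near each $x_k$ with $k\ge1$, such that $x_0=x_1+\alpha_0g_0$ satisfies*

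$$\nabla f(x_0)=g_0,\qquad f(x_1)=f(x_0)-\tfrac12\alpha_0\|g_0\|^2.$$

*The gradients of $f$ lie in the convex hull of $g_0$ and the gradients of the pieces of $F$.*

*Proof.* For small $\alpha_0$ we have $F(x_0)=F(x_1)$. Put $\varepsilon=\alpha_0\|g_0\|^2/2$ and $\ell(x)=F(x_1)+g_0^T(x-x_1)-\varepsilon$. Then $\ell(x_0)=F(x_0)+\varepsilon$, while (4.2) gives $\ell(x_k)\le F(x_k)-\varepsilon$ for $k\ge1$. Apply Lemma 4.1 to $\max\{F,\ell\}$. □

When $g_k^Td_{k-1}\le0$, the method MNTTCD of [2] uses the weight

$$t_k=\max\Big\{\eta_2,\ \frac{g_k^Td_{k-1}}{\max\{\zeta_2,\|y_{k-1}\|\|d_{k-1}\|\}}\Big\},\qquad \eta_2<0<\zeta_2.$$

Since $\|y_{k-1}\|\|d_{k-1}\|\ge y_{k-1}^Td_{k-1}$, this weight satisfies

$$-\frac{\theta_k}{1-\theta_k}\le t_k\le0\qquad\text{whenever }0\le\theta_k<1. \tag{4.3}$$

**Theorem 4.2.** *Let $0<c_1<c_2<1$ and $c_1<1/2$. Consider MNTTCD, or the method (1.5) with a constant weight $t_k=t\ne1$. There are a regular function $f$ on $\mathbb R^2$ with $\gamma(f)\ge1$ and an infinite run with strong Wolfe steps such that $f$ is bounded below on every search half-line.*

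*Proof.* Put $\varepsilon=\min\{c_2,1-2c_1,1/10\}$. We will choose $0<\delta\le\varepsilon$ and $|\theta|\le\varepsilon$ below. Define $p>0$ by $\delta=2/(1+p^2)$, so that $p^2\ge19$. Prescribe the gradients

$$g_0=-\lambda\Big(\frac1p,1\Big),\quad \lambda=\frac{2-\delta}{1-\delta+\theta}\ge\frac32,\qquad g_k=\big((-1)^{k-1}p,-1\big)\quad(k\ge1).$$

Then $u_0=\frac12(1-\delta+\theta)(1/p,1)$, and $g_{k+1}^Tg_k=-(1-\delta)\|g_k\|^2$ for $k\ge1$. Equations (2.1) and (2.3) give $\theta_1=0$ and $\theta_2=\theta$. For $k\ge2$ we have $g_{k+1}=g_{k-1}$, so

$$\theta_{k+1}=\frac{\delta+(1-\delta)t_k\theta_k}{1+(1-t_k)\theta_k}. \tag{4.4}$$

**Case (1): a constant weight $t\ne1$.** Choose $\theta$ close to zero with $(1-t)\theta>0$, and put

$$\delta=\frac{(1-t)\theta(1+\theta)}{1-t\theta}.$$

Then $0<\delta\le\varepsilon$, and (4.4) gives $\theta_k=\theta$ for all $k\ge2$.

**Case (2): MNTTCD.** Take $\theta=\delta=\varepsilon$. If $0\le\theta_k\le\delta$, then (4.3) shows that the numerator of (4.4) lies in $[\delta-\delta^2,\delta]$ and that its denominator is at least one. Hence $0\le\theta_k\le\delta$ for all $k$.

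In both cases the denominators in (2.3) are positive and $|\theta_k|\le\varepsilon$. For $k\ge1$, (2.1) gives

$$u_k=\Big((-1)^k\frac{1-\theta_{k+1}}{2p},\ \frac{1+\theta_{k+1}}2\Big).$$

Take $x_1=(1,0)$ and $\tau_k=4p/(1-\theta_{k+1})$. Then $x_k=((-1)^{k-1},z_k)$, where $z_1=0$ and $z_{k+1}-z_k\ge3p/2$. Define

$$F(y,z)=\max\{p|y|,\ 2p|y|-2p\}-z.$$

This function satisfies the hypothesis of Lemma 4.1, with $\nabla F(x_k)=g_k$ and $F(x_k)=p-z_k$. Moreover,

$$F(x_k)-F(x_{k+1})=\tfrac12(1+\theta_{k+1})\tau_k\ge c_1\tau_k.$$

For $k\ge2$, we have $2\lambda/p\le6(\lambda-1)/p\le(\lambda-1)z_k$. Therefore

$$g_0^T(x_k-x_1)\le\frac{2\lambda}p-\lambda z_k\le-z_k,$$

which is (4.2). Lemma 4.2 now gives $f$ and a run with strong Wolfe steps.

Every gradient of $f$ has second component at most $-1$, so $\gamma(f)\ge1$. The first step is exact. For $k\ge1$, the slope of $F$ along $u_k$ is eventually $(1-3\theta_{k+1})/2>0$. Since $f\ge F$, the function $f$ is bounded below on every search half-line. □

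Our last example is a pentagonal helix. Cyclic constructions were used by Powell [18] for PRP on nonconvex functions, and roots of unity were used in [7] for the heavy-ball method.

**Theorem 4.3.** *There is a regular function $f$ on $\mathbb R^3$ with $\gamma(f)>0$ on which HS and PRP have a common infinite run in which every step minimizes $f$ on the search line. The steps satisfy (1.3) for $c_1\le1/4$.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let

$$\omega=e^{2\pi i/5},\qquad \beta=\omega+\omega^{-1}=\frac{\sqrt5-1}2,\qquad h=(2\beta)^{-1/2}.$$

Note that $1-\beta=\beta^2$. Define

$$d_k=(\omega^k,h)\quad(k\ge0),\qquad g_0=-d_0,\qquad g_k=(\omega^{k-2},-\beta^2h)\quad(k\ge1).$$

Then $d_k=-g_k+\beta d_{k-1}$ for $k\ge1$, and

$$g_j^Td_k=\cos\frac{2\pi(j-k-2)}5-\cos\frac{2\pi}5,\qquad j\ge1.$$

Hence $g_{k+1}^Td_k=0$ for $k\ge0$. Together with $g_0^Td_1=-\beta/2-h^2=-\sqrt5/2$, the same formula gives

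$$g_k^Td_k=g_{k-1}^Td_k=-\frac{\sqrt5}2,\qquad k\ge1.$$

Thus $d_k^Ty_{k-1}=0$, which means that $\beta=\beta_k^{HS}$. Since $d_{k-1}^Ty_{k-1}=\|g_{k-1}\|^2$, we also have $\beta=\beta_k^{PRP}$.

For $k\ge1$, put $x_k=(\omega^k/(\omega-1),kh)$, so that $x_{k+1}=x_k+d_k$. Let $F(x)=\max_{1\le j\le5}g_j^Tx$. The argument of $\omega^2/(\omega-1)$ is $\pi/10$, so

$$g_j^Tx_k=\frac{\cos\big(\pi/10+2\pi(k-j)/5\big)}{|\omega-1|}-\frac{k\beta}2.$$

The maximum is attained only for $j\equiv k\pmod5$, with a gap independent of $k$. Thus $\nabla F(x_k)=g_k$, and $F(x_k)-F(x_{k+1})=\beta/2>\frac14|g_k^Td_k|$.

Since $h^2-\beta/2=1/2$, condition (4.2) reads

$$\sum_{j=1}^{k-1}\Big(\cos\frac{2\pi j}5+\frac12\Big)\ge0.$$

The first five nonempty sums are $(1+\sqrt5)/4$, $1/2$, $(3-\sqrt5)/4$, $1$ and $5/2$. The terms have period five, so (4.2) holds.

Apply Lemma 4.2. Every gradient of the resulting $f$ has last component at most $-\beta^2h$, so $\gamma(f)>0$. By convexity and $g_{k+1}^Td_k=0$, every step minimizes $f$ on its line. □

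Since $\beta>0$ and the steps are exact, this is also a run of the nonnegative PRP method and of the Hager–Zhang method. In Theorems 4.2 and 4.3 the function values do tend to $-\infty$, but no search direction ever certifies that the problem is unbounded.

## 5 Conclusion

With weight one, the third term in (1.5) turns the CD update into an orthogonal projection for every Wolfe step. As a result, NTTCD, and with it DY, either stops with a minimizer or an unbounded direction, or generates a minimizing sequence, on every finite convex function. On linearly unbounded Lipschitz convex functions it always stops. In high dimension, its worst-case number of steps is asymptotically the best possible for deterministic methods with a black-box Wolfe line search.

The lower bound does not prescribe the Lipschitz constant of the gradient, and it does not cover randomized methods. We do not know whether the constant $K$ remains optimal in those two settings.
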